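\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{A Short Convergence Proof for the Markov Chain Approximation
of Sticky and Kirchhoff Diffusions on Star Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basti, Berry and Camilli proved that an edge-adapted Markov chain on a star
network converges in the Skorokhod space to a diffusion with a sticky or
Kirchhoff vertex condition. We give a short proof of this theorem, for bounded
continuous drift and a constant positive diffusion coefficient on each edge,
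which treats the two vertex conditions together. Tightness follows from one
fourth-moment bound, in which the drift at the vertex has a favorable sign.
The limit is identified by adding a small multiple of $e^{-x}$ to each test
function, which cancels the consistency error at the vertex exactly. For
bounded continuous data, we also show directly that the associated
semi-Lagrangian scheme converges to the bounded classical solution of the
discounted Hamilton--Jacobi--Bellman equation.
\end{abstract}

\section{Introduction}

A diffusion on a network is specified by a second-order operator on each edge
and a gluing condition at each vertex, as in the work of Freidlin--Wentzell
\cite{fw}. The gluing condition contains a parameter $\eta\ge0$. For $\eta=0$
it is the Kirchhoff condition, and for $\eta>0$ the vertex is sticky, that is,
it has positive occupation time; see \cite{bc}.

Several discrete approximations of such processes are known. Enriquez--Kifer
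\cite{enk} and Pavlyukevich--Pilipenko \cite{pp} obtain non-sticky Brownian
motions on graphs as limits of random walks, and Anagnostakis \cite{an}
approximates general diffusions by chains with state-dependent time steps.
The related question of convergence of one family of diffusions on a graph to
another diffusion is studied in \cite{kt}. Basti--Berry--Camilli \cite{bbc}
introduced a chain on a star network with a fixed time step and a mesh adapted
to each edge. Their main result is its weak convergence to the diffusion
\cite[Theorems 3.2 and 3.9]{bbc}.

Their proof separates $\eta>0$ from $\eta=0$. It uses a Lyapunov function for
compact containment, verifies Aldous' criterion once in each case, and
identifies the limit on a core of $C^3_b$ functions. When $\eta=0$, the mean
step at the vertex is too large for the first tightness argument, and the
discrete generator is inconsistent there. These two obstacles are overcome by
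a discrete reflection estimate and a bound on the occupation time.

The goal of this note is to prove the theorem for all $\eta\ge0$ by one
argument, in which visits to the vertex are never counted. It rests on two
observations. First, place the edges on the positive coordinate half-axes of
$\R^N$. A step out of the vertex then has nonnegative scalar product with every
point of the network. To first order it cannot increase the Euclidean distance
from the starting point, so it can be discarded in a moment estimate. Second,
the consistency error at the vertex is a single number, so a single free
parameter can cancel it. We replace a test function $\varphi$ by
$\varphi+c_he^{-x}$, where $h$ is the time step, and solve a linear equation
for $c_h$. The gluing condition says exactly that $c_h\to0$. This applies to
the whole domain of the generator, so no core is needed. Besides the definition
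of the limit as a Feller process, we use Kolmogorov's compactness criterion and
the injectivity of the Laplace transform. No result of \cite{bbc} and no
semigroup approximation theorem enters the proof.

Both observations have antecedents. The realization of a star on coordinate
half-axes is used in \cite[Section 2]{pp}, where it is traced back to Walsh,
and the sign argument is a discrete form of the one used by Tanaka \cite{ta}
for reflection in convex domains. Test functions that vary with the
approximation belong to the Trotter--Sova--Kurtz theory
\cite[Section 1.6]{ek}. The closest use of them that we know is by
Erhard--Franco--Jara--Pimenta \cite{efjp}, who correct test functions to handle
the boundary conditions of Brownian motions on a half-line. Our final
Laplace-transform step is the classical uniqueness argument for martingale
problems, cf.\ \cite[Section 4.4]{ek}.

For completeness we also revisit the second result of \cite{bbc}, the
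convergence of a semi-Lagrangian scheme for a Hamilton--Jacobi--Bellman (HJB)
equation. There a discrete gradient bound takes the place of half-relaxed
limits and of the comparison principle for semicontinuous functions.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:chain} describes
the chain and proves the main theorem, and Section~\ref{sec:hjb} treats the HJB
equation. The lemmas are proved in Appendices~\ref{app:chain}
and~\ref{app:hjb}.

\section{The Network, its Function Spaces and the Diffusion}\label{sec:prelim}

Let $\I=\{1,\dots,N\}$ and let $(e_\iota)_{\iota\in\I}$ be the canonical basis
of $\R^N$. We realize the star network as the closed set
\[
\Gamma:=\{xe_\iota:\ x\ge0,\ \iota\in\I\}\subset\R^N,
\]
with vertex $O=0$. The geodesic distance satisfies
$|y-z|\le d(y,z)\le\sqrt2\,|y-z|$, so the two distances give the same
topologies on $\Gamma$ and on its path spaces. For $\varphi:\Gamma\to\R$ we
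write $\varphi^\iota(x):=\varphi(xe_\iota)$. The space $C_0(\Gamma)$ of
continuous functions vanishing at infinity carries the supremum norm, and
$C^2(\Gamma)$ consists of the continuous $\varphi$ with
$\varphi^\iota\in C^2([0,+\infty))$ for all $\iota$.

We are given $\eta\ge0$, positive weights $\gamma^\iota$ with sum $1$, and
coefficients such that, for each $\iota\in\I$:
\begin{itemize}
\item[\textbf{(H1)}] $b^\iota:[0,+\infty)\to\R$ is bounded and continuous;
\item[\textbf{(H2)}] $\sigma^\iota>0$ is constant.
\end{itemize}
These are the assumptions of \cite{bbc}, without the local Lipschitz continuity
of $b^\iota$. We fix $L\ge1$ with $\sigma^\iota\le L$ and $|b^\iota|\le L$ for
all $\iota$. Set
\[
\G\varphi(xe_\iota):=\tfrac12(\sigma^\iota)^2\partial_{xx}\varphi^\iota(x)
+b^\iota(x)\partial_x\varphi^\iota(x)\quad(x>0),
\qquad
B\varphi:=\sum_{\iota\in\I}\gamma^\iota\sigma^\iota\partial_x\varphi^\iota(0),
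\]
and
\[
D(\G):=\bigl\{\varphi\in C^2(\Gamma)\cap C_0(\Gamma):\
\G\varphi\in C_0(\Gamma),\quad \eta\,\G\varphi(O)=B\varphi\bigr\},
\]
where $\G\varphi\in C_0(\Gamma)$ includes the requirement that $\G\varphi$
extend continuously to $O$.

The diffusion with generator $(\G,D(\G))$ is the continuous conservative Markov
process $X$ on $\Gamma$ whose transition operators $(P_t)_{t\ge0}$ form the
strongly continuous semigroup on $C_0(\Gamma)$ generated by this operator. For
its existence see \cite[Theorem 3.1]{fw} and \cite[Theorem 3.1]{bc}. As for any
strongly continuous contraction semigroup, if $g\in C_0(\Gamma)$ and
$\alpha>0$, then
\begin{equation}\label{eq:resolvent}
\varphi:=\int_0^\infty e^{-\alpha t}P_tg\,dt
\quad\text{satisfies}\quad
\varphi\in D(\G),\qquad \alpha\varphi-\G\varphi=g.
\end{equation}

\section{Approximation of the diffusion by a random walk}\label{sec:chain}

\subsection{Description of the scheme}

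Fix $h_0>0$ with $\sqrt{h_0}\,\|b\|_\infty\le\min_\iota\sigma^\iota$, and let
$0<h<h_0$. The chain $(X^h_n)_{n\ge0}$ of \cite{bbc} has state space
\[
\Gamma_h:=\{j\sigma^\iota\sqrt h\,e_\iota:\ \iota\in\I,\ j=0,1,2,\dots\}.
\]
From $xe_\iota\ne O$ it moves to $(x\pm\sigma^\iota\sqrt h)e_\iota$ with
probability
\begin{equation}\label{eq:p}
p^\iota_\pm(x):=\frac12\Bigl(1\pm\frac{\sqrt h}{\sigma^\iota}b^\iota(x)\Bigr).
\end{equation}
From $O$ it moves to $\sigma^\iota\sqrt h\,e_\iota$ with probability
$\gamma^\iota\sqrt h/(\eta+\sqrt h)$ for each $\iota\in\I$, and otherwise stays
at $O$. Its discrete generator and its piecewise constant interpolation are
\[
\G_h\varphi(z):=\frac{\E[\varphi(X^h_1)\mid X^h_0=z]-\varphi(z)}{h},
\qquad
\widehat X^h(t):=X^h_{\lfloor t/h\rfloor}.
\]

\subsection{Convergence in the sticky and non-sticky cases}

The following statement contains Theorems 3.2 and 3.9 of \cite{bbc}, where the
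limiting initial law is a point mass.

\begin{thm}\label{thm:main}
Assume {\rm(H1)--(H2)} and let $\eta\ge0$. Suppose that $X^h_0$ converges in
distribution, as $h\to0$, to a probability measure $\mu$ on $\Gamma$, and let
$X$ be the diffusion with generator $(\G,D(\G))$ and initial law $\mu$. Then
\[
\widehat X^h\Rightarrow X\qquad\text{in }D([0,T];\Gamma)\text{ for all }T>0.
\]
\end{thm}

We need two lemmas, both proved in Appendix~\ref{app:chain}. The first gives
tightness.

\begin{lem}\label{lem:moment}
For all integers $k,m\ge0$ and every initial law,
\[
\E|X^h_{k+m}-X^h_k|^4\le e^{13L^4(1+mh)}\,(mh)^2 .
\]
\end{lem}

The second gives consistency on the whole grid, also when $\eta=0$. Let
$\psi(z):=e^{-|z|}$.

\begin{lem}\label{lem:corrector}
For every $\varphi\in D(\G)$ there are real numbers $c_h\to0$ such that
$\varphi_h:=\varphi+c_h\psi$ satisfies
\[
\sup_{\Gamma_h}|\G_h\varphi_h-\G\varphi|\longrightarrow0\qquad\text{as }h\to0.
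\]
\end{lem}

We use Kolmogorov's criterion in the following form (apply
\cite[Theorem XIII.1.8]{ry} on each bounded time interval). Consider a sequence
of continuous $\R^N$-valued processes $Y^n$ with tight initial laws. If for
every $T$ there is $C_T$ such that $\E|Y^n(t)-Y^n(s)|^4\le C_T|t-s|^2$ for all
$n$ and all $s,t\le T$, then a subsequence converges in distribution in
$C([0,+\infty);\R^N)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Compactness.} Let $Y^h$ be the piecewise affine path with
$Y^h(nh)=X^h_n$. Consecutive states lie on a common edge, at distance at most
$L\sqrt h$. Hence $Y^h$ takes values in $\Gamma$ and
\begin{equation}\label{eq:close}
\sup_{t\ge0}|Y^h(t)-\widehat X^h(t)|\le L\sqrt h .
\end{equation}
If $0\le t-s\le h$, then $|Y^h(t)-Y^h(s)|\le L\sqrt{t-s}$. If $t-s>h$, then
\[
|Y^h(t)-Y^h(s)|\le
|X^h_{\lfloor t/h\rfloor}-X^h_{\lceil s/h\rceil}|+2L\sqrt{t-s}.
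\]
By Lemma~\ref{lem:moment}, Kolmogorov's criterion applies. Thus every sequence
$h\to0$ has a subsequence along which $Y^h\Rightarrow Y$, where $Y$ is
continuous, has initial law $\mu$, and takes values in the closed set $\Gamma$.

\emph{Identification of the limit.} Fix $0\le s_1<\dots<s_r=s$ and a bounded
continuous $\Phi:\Gamma^r\to\R$. Put
\[
F:=\Phi\bigl(Y(s_1),\dots,Y(s_r)\bigr),\qquad
F^h:=\Phi\bigl(\widehat X^h(s_1),\dots,\widehat X^h(s_r)\bigr).
\]
For $g\in C_0(\Gamma)$, the function $M_g(t):=\E[F\,g(Y(s+t))]$ is bounded and
continuous on $[0,+\infty)$. By \eqref{eq:close}, it is the bounded pointwise
limit of $\E[F^hg(\widehat X^h(s+t))]$ along our subsequence.

Let $\varphi\in D(\G)$, $k=\lfloor s/h\rfloor$ and $l=\lfloor(s+t)/h\rfloor$.
Since $F^h$ depends only on $X^h_0,\dots,X^h_k$, the Markov property gives
\[
\E\Bigl[F^h\Bigl(\varphi_h(X^h_l)-\varphi_h(X^h_k)
-h\sum_{n=k}^{l-1}\G_h\varphi_h(X^h_n)\Bigr)\Bigr]=0 .
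\]
By Lemma~\ref{lem:corrector}, replacing $\varphi_h$ by $\varphi$ and
$\G_h\varphi_h$ by $\G\varphi$ changes the left-hand side by $o(1)$. Moreover,
$h\sum_{n=k}^{l-1}\G\varphi(X^h_n)$ is within $2h\|\G\varphi\|_\infty$ of
$\int_0^t\G\varphi(\widehat X^h(s+\tau))\,d\tau$. Dominated convergence
therefore yields
\[
M_\varphi(t)-M_\varphi(0)=\int_0^tM_{\G\varphi}(\tau)\,d\tau,
\qquad\text{that is,}\qquad M_\varphi'=M_{\G\varphi}.
\]
Now take $g\in C_0(\Gamma)$, $\alpha>0$ and $\varphi$ as in
\eqref{eq:resolvent}. Then $M_g=\alpha M_\varphi-M_\varphi'$, and so
\[
\int_0^\infty e^{-\alpha t}M_g(t)\,dt=M_\varphi(0)
=\int_0^\infty e^{-\alpha t}\,\E[F\,P_tg(Y(s))]\,dt .
\]
Bounded continuous functions with the same Laplace transform are equal. Hence
\[
\E[F\,g(Y(s+t))]=\E[F\,P_tg(Y(s))]\qquad\text{for all }t\ge0.
\]
As $g$, $\Phi$ and the times were arbitrary, $Y$ is a Markov process with
semigroup $(P_t)$ and initial law $\mu$. It therefore has the law of $X$.

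All subsequential limits agree, so $Y^h\Rightarrow X$ in $C([0,T];\Gamma)$.
The Skorokhod distance is bounded by the uniform distance, and
\eqref{eq:close} completes the proof.
\end{proof}

\begin{rem}[Varying stickiness]
Theorem~\ref{thm:main} remains true if the chain is built with parameters
$\eta_h\ge0$ converging to $\eta\in[0,+\infty)$. Indeed,
Lemma~\ref{lem:moment} does not involve $\eta$, and in the proof of
Lemma~\ref{lem:corrector} one only replaces $\eta+\sqrt h$ by
$\eta_h+\sqrt h$.
\end{rem}

\section{The Semi-Lagrangian Scheme and the HJB equation}\label{sec:hjb}

This section is independent of Theorem~\ref{thm:main}. Let $A$ be a compact
metric space, $\lambda>0$ and $\theta\in\R$, and let
$b^\iota,f^\iota:[0,+\infty)\times A\to\R$ be bounded and continuous. We keep
$\eta$, $\gamma^\iota$, $\sigma^\iota$ as before, and take $L\ge1$ to bound
$\sigma^\iota$, $|b^\iota|$, $|f^\iota|$ and $|\theta|$. The Hamiltonian
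\[
H^\iota(x,p):=\sup_{a\in A}\{-b^\iota(x,a)p-f^\iota(x,a)\}
\]
is continuous, $L$-Lipschitz in $p$, and satisfies
$|H^\iota(x,p)|\le L(1+|p|)$. The HJB problem is
\begin{equation}\label{eq:hjb}
\begin{cases}
\tfrac12(\sigma^\iota)^2\partial_{xx}u^\iota
=\lambda u^\iota+H^\iota(x,\partial_xu^\iota),& x>0,\ \iota\in\I,\\[2pt]
Bu=\eta(\lambda u(O)-\theta).
\end{cases}
\end{equation}
We call a solution in $C^2(\Gamma)$ classical. A classical solution is a
viscosity solution in the sense of \cite[Definition 4.1]{bbc}. On the open
edges this is the usual second-derivative test. If $\varphi\in C^2(\Gamma)$ and
$u-\varphi$ has a local maximum at $O$, then
$B\varphi\ge Bu=\eta(\lambda u(O)-\theta)$, which implies the subsolution
condition at $O$. Local minima are symmetric.

\subsection{The scheme and its convergence}

Define $h_0$ and $p^\iota_\pm(x,a)$ as in Section~\ref{sec:chain}, using the
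controlled drift. Let $0<h<\min\{h_0,\lambda^{-1}\}$, $\rho:=1-\lambda h$,
$\delta^\iota:=\sigma^\iota\sqrt h$ and $x^\iota_j:=j\delta^\iota$. The scheme
of \cite{bbc} asks for a bounded $u_h:\Gamma_h\to\R$ whose values
$u^\iota_j:=u_h(x^\iota_je_\iota)$, with $u^\iota_0=u_0$, satisfy
\begin{equation}\label{eq:scheme}
\begin{aligned}
u^\iota_j&=\inf_{a\in A}\bigl\{hf^\iota(x^\iota_j,a)
+\rho\,[p^\iota_+(x^\iota_j,a)u^\iota_{j+1}
+p^\iota_-(x^\iota_j,a)u^\iota_{j-1}]\bigr\},\qquad j\ge1,\\
u_0&=\frac{1}{\eta+\sqrt h}\Bigl(\eta\theta h
+\rho\Bigl[\eta u_0+\sqrt h\sum_{\iota\in\I}\gamma^\iota u^\iota_1\Bigr]\Bigr).
\end{aligned}
\end{equation}
In terms of the slopes $q^\iota_j:=(u^\iota_{j+1}-u^\iota_j)/\delta^\iota$,
these equations read
\begin{align}
\frac{\rho(\sigma^\iota)^2}{2}\,\frac{q^\iota_j-q^\iota_{j-1}}{\delta^\iota}
&=\lambda u^\iota_j
+H^\iota\Bigl(x^\iota_j,\rho\,\frac{q^\iota_j+q^\iota_{j-1}}2\Bigr),
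\qquad j\ge1,\label{eq:edge}\\
\rho\sum_{\iota\in\I}\gamma^\iota\sigma^\iota q^\iota_0
&=\eta(\lambda u_0-\theta)+\lambda\sqrt h\,u_0.\label{eq:vertex}
\end{align}
We write $I_h[u_h]$ for the piecewise affine interpolant of $u_h$. The next two
lemmas are proved in Appendix~\ref{app:hjb}.

\begin{lem}\label{lem:bounds}
The scheme \eqref{eq:scheme} has exactly one bounded solution. There is $C$
such that, for all small $h$, all $\iota\in\I$ and all $j\ge0$,
\[
|u^\iota_j|\le C,\qquad|q^\iota_j|\le C,\qquad
|q^\iota_{j+1}-q^\iota_j|\le C\delta^\iota .
\]
\end{lem}

\begin{lem}\label{lem:unique}
Problem \eqref{eq:hjb} has at most one bounded classical solution.
\end{lem}

\begin{thm}\label{thm:hjb}
Under the assumptions of this section, \eqref{eq:hjb} has exactly one bounded
classical solution $u$, and $I_h[u_h]\to u$ locally uniformly on $\Gamma$ as
$h\to0$.
\end{thm}

\begin{proof}
Let $w^\iota_h$ be the piecewise affine function on $[0,+\infty)$ with
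$w^\iota_h(x^\iota_j)=q^\iota_j$. By Lemma~\ref{lem:bounds}, $I_h[u_h]$ and
$w^\iota_h$ are bounded and Lipschitz uniformly in small $h$, and
$|w^\iota_h-\partial_xI_h[u_h]^\iota|\le C\delta^\iota$ between the nodes. By
the Arzel\`a--Ascoli theorem, every sequence $h\to0$ has a subsequence along
which $I_h[u_h]\to u$ and $w^\iota_h\to\partial_xu^\iota$ locally uniformly,
for some bounded continuous $u$ that is $C^1$ on each closed edge.

Multiply \eqref{eq:edge} by $\delta^\iota$, sum over $0<x^\iota_j\le x$ and
pass to the limit:
\[
\tfrac12(\sigma^\iota)^2\bigl(\partial_xu^\iota(x)-\partial_xu^\iota(0)\bigr)
=\int_0^x\bigl(\lambda u^\iota(y)+H^\iota(y,\partial_xu^\iota(y))\bigr)\,dy .
\]
The integrand is continuous, so $u\in C^2(\Gamma)$ and $u$ solves the edge
equations. The limit of \eqref{eq:vertex} is the vertex condition. By
Lemma~\ref{lem:unique}, $u$ does not depend on the subsequence.
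\end{proof}

\begin{rem}[The viscosity formulation]
Theorem 4.6 of \cite{bbc} describes the limit as the unique bounded viscosity
solution. Since $u$ is a bounded viscosity solution, Theorem~\ref{thm:hjb}
gives the convergence asserted there. Uniqueness within the viscosity class is
a separate statement, \cite[Theorem 4.2]{bbc}, which is not reproved here and
is not used in Theorem~\ref{thm:hjb}.
\end{rem}

\appendix
\section{Proofs of the lemmas on the random walk}\label{app:chain}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
We omit the superscript $h$ and assume $m\ge1$. By the Markov property, it is
enough to treat $k=0$ and a deterministic starting point $X_0=y$. Let $(\F_n)$
be the natural filtration and $\Delta_n:=X_{n+1}-X_n$, so that
$|\Delta_n|\le L\sqrt h$. We claim that
\begin{equation}\label{eq:sign}
(X_n-y)\cdot\E[\Delta_n\mid\F_n]\le Lh\,|X_n-y| .
\end{equation}
If $X_n=xe_\iota\ne O$, this holds because
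$\E[\Delta_n\mid\F_n]=hb^\iota(x)e_\iota$. If $X_n=O$, then
$(X_n-y)\cdot\Delta_n=-y\cdot\Delta_n\le0$, because $y$ and $\Delta_n$ have
nonnegative coordinates.

Put $t:=mh$ and $V_n:=t+|X_n-y|^2$, so that $h\le t\le V_n$. The increment
\[
Z_n:=V_{n+1}-V_n=2(X_n-y)\cdot\Delta_n+|\Delta_n|^2
\]
satisfies $|Z_n|\le3L^2\sqrt{hV_n}$ and, by \eqref{eq:sign},
$\E[Z_n\mid\F_n]\le2L^2h(1+V_n)$. Expanding $(V_n+Z_n)^2$ and using
$V_n\le V_n^2/t$, we obtain
\[
\E[V_{n+1}^2\mid\F_n]\le V_n^2+13L^4h\,(V_n+V_n^2)
\le\bigl(1+13L^4h(1+1/t)\bigr)V_n^2 .
\]
Since $V_0=t$, iterating $m$ times gives
$\E|X_m-y|^4\le\E V_m^2\le e^{13L^4(t+1)}\,t^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corrector}]
\emph{The vertex.} For $g\in C^2(\Gamma)$,
\[
\G_hg(O)=\frac{B_hg}{\eta+\sqrt h},\qquad\text{where}\quad
B_hg:=\sum_{\iota\in\I}\gamma^\iota\,
\frac{g^\iota(\sigma^\iota\sqrt h)-g(O)}{\sqrt h}\longrightarrow Bg .
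\]
Since $B_h\psi<0$, we may define
\[
c_h:=\frac{(\eta+\sqrt h)\,\G\varphi(O)-B_h\varphi}{B_h\psi}.
\]
Then $\G_h\varphi_h(O)=\G\varphi(O)$ exactly. The numerator tends to
$\eta\,\G\varphi(O)-B\varphi=0$ and the denominator to
$-\sum_\iota\gamma^\iota\sigma^\iota\ne0$. Hence $c_h\to0$.

\emph{The edges.} Fix an edge and omit its index. We first check that
$\varphi''$ vanishes at infinity. Write $\|\cdot\|_J$ for the supremum norm on
a compact interval $J\subset[0,+\infty)$ of length $\ell:=\sigma^2/(4L)$. The
mean value theorem gives
$\|\varphi'\|_J\le2\|\varphi\|_J/\ell+\ell\|\varphi''\|_J$. Inserting this in
$\frac12\sigma^2\|\varphi''\|_J\le\|\G\varphi\|_J+L\|\varphi'\|_J$, we get
\[
\tfrac14\sigma^2\|\varphi''\|_J\le\|\G\varphi\|_J+2L\|\varphi\|_J/\ell,
\]
and the right-hand side tends to $0$ as $J$ moves to infinity.

Thus, for $g\in\{\varphi,\psi\}$, the function $g''$ is bounded and uniformly
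continuous on $[0,+\infty)$. With $\delta:=\sigma\sqrt h$, at every grid point
$x\ge\delta$ we have
\begin{align*}
\G_hg(x)&=\frac{\sigma^2}2\,\frac{g(x+\delta)-2g(x)+g(x-\delta)}{\delta^2}
+b(x)\,\frac{g(x+\delta)-g(x-\delta)}{2\delta}\\
&=\tfrac12\sigma^2g''(\xi)+b(x)g'(\zeta)
\end{align*}
for some $\xi,\zeta\in[x-\delta,x+\delta]$. It follows that, uniformly on
$\Gamma_h\setminus\{O\}$, the difference $\G_h\varphi-\G\varphi$ tends to $0$
and $\G_h\psi$ stays bounded. Since $c_h\to0$, the lemma follows.
\end{proof}

\section{Proofs of the lemmas on the HJB equation}\label{app:hjb}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
As in \cite{bbc}, we start from the fixed-point form of the scheme. The weights
in \eqref{eq:scheme} are probabilities, so its right-hand side is a
$\rho$-contraction on bounded grid functions. It sends $0$ to a function of
norm at most $Lh$. Hence there is a unique fixed point, and
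$\|u_h\|_\infty\le Lh/(1-\rho)=L/\lambda$.

Fix an edge and omit its index. The number $Q:=\sup_j|q_j|$ is finite because
$u_h$ is bounded. When $\rho\ge1/2$, equation \eqref{eq:edge} gives
\begin{equation}\label{eq:second}
|q_{j+1}-q_j|\le K\delta(1+Q),\qquad j\ge0,
\end{equation}
with $K:=8L/\sigma^2$. The mean of $q_j,\dots,q_{j+m-1}$ is
$(u_{j+m}-u_j)/(m\delta)$. Comparing $q_j$ with this mean, we find
\[
Q\le\frac{2L}{\lambda m\delta}+Km\delta(1+Q)\qquad\text{for all }m\ge1.
\]
For small $h$ we can choose $m$ with $1/4\le Km\delta\le1/2$. Then
$Q\le1+16KL/\lambda$, and \eqref{eq:second} gives the remaining bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
This is the classical maximum principle. The difference $w$ of two bounded
classical solutions satisfies $Bw=\eta\lambda w(O)$ and, on the open edges,
\[
\lambda w^\iota\le\tfrac12(\sigma^\iota)^2\partial_{xx}w^\iota
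+L|\partial_xw^\iota| .
\]
Let $\chi^\iota(x):=\sqrt{1+(x-1)^2}$ on every edge. Then $\chi$ tends to
infinity, $B\chi<0$, and its first two derivatives are bounded by $1$.

Suppose that $w(z)>0$ for some $z$. For small $\varepsilon>0$, the function
$w-\varepsilon\chi$ attains its maximum at a point $z_\varepsilon$ with
$w(z_\varepsilon)\ge w(z)/2$. If $z_\varepsilon=O$, then
$0\le\eta\lambda w(O)=Bw\le\varepsilon B\chi<0$, which is impossible. So
$z_\varepsilon$ lies on an open edge, where
$\partial_xw=\varepsilon\partial_x\chi$ and
$\partial_{xx}w\le\varepsilon\partial_{xx}\chi$ at $z_\varepsilon$. This gives
$\lambda w(z)/2\le\varepsilon(L^2/2+L)$, which is false for small
$\varepsilon$. Hence $w\le0$, and by symmetry $w=0$.
\end{proof}

\end{document}
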